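# Sharp Adaptive Component Selection and Estimation in Additive Quantile Regression Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a procedure for additive quantile regression that, simultaneously over a compact set of quantile levels, discards all irrelevant components and keeps every component whose norm exceeds an explicit boundary. For smoothness $r$ and $p$ covariates the boundary has order $\{\log(p\log n)/n^2\}^{r/(4r+1)}$, a power of $n$ below the estimation rate. The procedure also estimates each component with Pinsker's constant if $p$ is fixed, or all relevant components exceed the boundary, or the components share one smoothness index. Lower bounds at a single level show that the estimation constant is optimal. The selection constant is optimal too when the number $s$ of relevant covariates satisfies $\log s=o(\log(p\log n))$.

The smoothness indices are unknown and lie in an interval $[r_0,r_1]$ with $1/2<r_0\le1$ and $2r_1(1-r_0)<r_0$. We assume bounded bivariate design densities, a sparse eigenvalue condition, and a response density that is Lipschitz in the response and bounded below at the quantiles. None of these densities has to be continuous in the covariates. The dimension may grow under a compactness condition, provided a known sparsity bound times $\log(pn)$ is at most a small power of $n$. In that case the procedure searches over subsets of covariates.

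Key words: additive quantile regression, component selection, detection boundary, Pinsker constant, adaptation.

## 1 Introduction

We observe $n$ independent copies of a response $Y$ and covariates $\mathbf X=(X^1,\dots,X^p)\in[0,1]^p$, $p\ge2$. Let $\mathcal T\subset(0,1)$ be a fixed compact set, such as a point or an interval. For each $\tau\in\mathcal T$ the conditional quantile of $Y$ is assumed to be additive:
$$Q_\tau(\mathbf x)=\mu_\tau+\sum_{k=1}^pm_{k,\tau}(x^k),\qquad\int_0^1m_{k,\tau}=0.\tag{1.1}$$
The goal is to find $S_\tau=\{k:m_{k,\tau}\ne0\}$ and to estimate the corresponding components.

Noh and Lee (2012, Theorem 4.2) proved that a doubly penalized estimator finds $S_\tau$ and converges at the rate $n^{-r/(2r+1)}$. They treat one level, fixed $p$ and known smoothness $r>1/2$, and their argument needs the relevant components to be much larger than that rate. For growing $p$, Kato (2011) and Lv et al. (2018) obtained estimation rates, and Honda et al. (2019) and Sherwood and Maidman (2022) obtained selection and oracle properties. To our knowledge, these works neither select below the estimation rate nor identify optimal constants. Selection over a range of levels was studied for linear models by Zheng et al. (2015). Small components cannot be assumed away over such a range, because a component that enters the model as $\tau$ varies grows continuously from zero.

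Sharp results are known in Gaussian white noise. Pinsker (1980) found the constant for estimation and Ermakov (1990) the constant for testing. Spokoiny (1996), Ingster and Suslina (2003) and Ji and Nussbaum (2012) studied the cost of adaptation in testing. Ingster and Stepanova (2014) and Butucea and Stepanova (2017) found selection boundaries for additive signals of known smoothness. For mean regression, see Efromovich and Pinsker (1996) and Horowitz et al. (2006) on constants, and Wahl (2014) on selection rates.

We obtain both constants in model (1.1), with unknown smoothness, dependent covariates and unknown heteroscedasticity. Let $f(y|\mathbf x)$ be the conditional density of $Y$ and put $f_\tau(\mathbf x)=f(Q_\tau(\mathbf x)|\mathbf x)$. Write $[g]_k(u)=f_{X^k}(u)E\{g(\mathbf X)\mid X^k=u\}$, where $f_{X^k}$ is the marginal density, and define
$$\sigma_{k,\tau}^2(u)=\tau(1-\tau)\big/[f_\tau^2]_k(u).$$
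Under the conditions of Section 4, estimation is governed by $\int\sigma_{k,\tau}^2$ and selection by $\int\sigma_{k,\tau}^4$. The constants for one level are attained at all levels at once.

The main difficulty is that the other components can only be estimated with errors larger than the signal to be detected. We therefore use an undersmoothed initial estimator whose error is essentially a martingale. This error reaches the score of another component only through a Hilbert–Schmidt operator, which reduces it to nearly parametric size. We also calibrate the scores on a scale finer than the basis can resolve, so that no continuity in $\mathbf x$ is needed.

Sections 2 and 3 define the procedure, Section 4 states the results and Section 5 gives an example. Proofs are in the Appendix. The symbol $\|\cdot\|$ denotes the $L_2[0,1]$, Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. We often omit $\tau$.

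## 2 Description of the Estimators

Let $s=\max(1,|\bigcup_{\tau\in\mathcal T}S_\tau|)$ and let $\bar s\ge s$ be a known bound. For fixed $p$ we take $\bar s=p$. Put
$$\ell=\log(p\log n),\qquad\Lambda=\bar s\log(pn),\qquad\psi(u)=\tau-I(u\le0).$$
Let $\mathcal B$ be the family of subsets of $\{1,\dots,p\}$ of size $\min(p,2\bar s)$. The basis $\Phi=(\phi_1,\dots,\phi_q)^\top$, the block length $b$ and the matrices $\Omega$ used below are specified in Section 3.

Split the sample into parts $I_1,\dots,I_4$ of size $n_0=\lceil n/\log n\rceil$ and a main part $I_5$ of size $n_1=n-4n_0$. Write $\mathbb P_j$ for the average over $I_j$. The procedure is run on a $1/n$-net $\mathcal T_n\subset\mathcal T$ with $O(n)$ points. Every other level receives the output of its nearest net point.

### 2.1 The initial estimator

For $B\in\mathcal B$ let $\Pi(\mathbf x)$ stack $1$ and the vectors $\Phi(x^k)$, $k\in B$. Let Proj be the Euclidean projection onto $\mathcal K=\{\beta:\sup_{\mathbf x}|\Pi(\mathbf x)^\top\beta|\le\Lambda\}$. With $\beta^{(0)}=0$ and $\eta=\Lambda^4/n$, pass once through $n_0$ observations:
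$$\beta^{(t)}=\operatorname{Proj}\big\{\beta^{(t-1)}+\eta\,\Pi(\mathbf X_t)\,\psi\big(Y_t-\Pi(\mathbf X_t)^\top\beta^{(t-1)}\big)\big\}.\tag{2.1}$$
Zhan (2026) studies a related recursion with an $\ell_1$ constraint.

Running (2.1) on $I_4$ gives $\tilde\beta$, the fit $\tilde Q_B=\Pi^\top\tilde\beta$ and the components $\tilde m_k=\Phi^\top\tilde\beta_k$. Running it on $I_1$ gives an independent fit $\check Q_B$.

### 2.2 The weights

As in linear quantile regression (Newey and Powell, 1990), efficiency calls for weighting by $f_\tau$. Put
$$K_B=\tfrac12n^{1/8}I(|Y-\check Q_B(\mathbf X)|\le n^{-1/8}).$$
Let $K$ be $K_B$ for the set $B$ whose fit $\check Q_B$ has the smallest average check loss $u\psi(u)$ on $I_2$.

Let $d=\lfloor(\log_2\log n)^{1/2}\rfloor$. For each set $A$ of at most $d$ covariates, partition $[0,1]^p$ according to the first $d$ binary digits of those covariates. This gives at most $\log n$ cells. On a cell $\mathcal C$ define
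$$\hat w_A=\frac{\mathbb P_2(KI_{\mathcal C})+\log^{-2}n}{\mathbb P_2I_{\mathcal C}+\log^{-2}n}.$$
Let $w$ be the $\hat w_A$ that minimizes $\mathbb P_2(\hat w_A^2-2K\hat w_A)$. We compute $w$ only on an $\ell^{-2}$-net of $\mathcal T_n$ with $O(\ell^2)$ points. Each $\tau\in\mathcal T_n$ uses the $w$ of its nearest point $\tau^\circ$ in this coarse net.

Next divide $[0,1]$ into $M=\lceil n^{3/4}\rceil$ equal intervals. For $\tau\in\mathcal T_n$ and $k\in B$, let $\hat J_k=M\,\mathbb P_3\{K_Bw(\mathbf X)I(X^k\in\mathcal J)\}$ on the interval $\mathcal J$. Set
$$\hat a_k(\mathbf x)=w(\mathbf x)/\hat J_k(x^k),\qquad\hat\Sigma_k=\tau(1-\tau)\,\mathbb P_5\{\hat a_k^2\,\Phi(X^k)\Phi(X^k)^\top\},$$
with $\hat a_k=0$ where $\hat J_k=0$.

### 2.3 The final estimator with component selection

For $k\in B$ define the scores
$$z^{\rm sel}=\hat a_k(\mathbf X)\,\psi\{Y-\tilde Q_B(\mathbf X)+\tilde m_k(X^k)\},\qquad z^{\rm est}=\hat a_k(\mathbf X)\,\psi\{Y-\tilde Q_B(\mathbf X)\}.$$
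We use quadratic sign statistics, in the spirit of Zheng (1998):
$$T_k(\Omega)=\frac{\sum_{i\ne i'\in I_5}z_i^{\rm sel}z_{i'}^{\rm sel}\,\Phi(X_i^k)^\top\Omega\,\Phi(X_{i'}^k)}{n_1(n_1-1)},\qquad\hat\varsigma_k(\Omega)=\frac2{n_1}\|\Omega^{1/2}\hat\Sigma_k\Omega^{1/2}\|_F.$$
Say that $B$ *flags* $k\in B$ if $\|\tilde m_k\|>n^{-1/8}$, or if $T_k(\Omega)>(\sqrt\ell+1)\hat\varsigma_k(\Omega)$ for some $\Omega$. Call a set $A$ with $|A|\le\bar s$ *closed* if no $B\supset A$ flags an index outside $A$. The selected set $\hat S_\tau$ is the intersection of all closed sets, and is empty if there are none.

Put $\hat m_k=0$ for $k\notin\hat S_\tau$. For $k\in\hat S_\tau$, take any $B\in\mathcal B$ containing $\hat S_\tau$ and form
$$y=\tilde\beta_k+\mathbb P_5\{\Phi(X^k)z^{\rm est}\}.$$
Divide $\{1,\dots,q\}$ into consecutive blocks $G$ of length $b$ and let $\hat v_G=n_1^{-1}\sum_{j\in G}(\hat\Sigma_k)_{jj}$. The penalized Stein rule of Cavalier and Tsybakov (2001) gives
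$$\hat\theta_G=\Big(1-\frac{(1+1/\log n)\hat v_G}{\|y_G\|^2}\Big)_+y_G,\qquad\hat m_k=\Phi^\top\hat\theta.\tag{2.2}$$

## 3 Implementation

### 3.1 Basis functions

Fix $r_0<r_1$ with
$$1/2<r_0\le1,\qquad2r_1(1-r_0)<r_0.\tag{3.1}$$
Every $r>1/2$ lies in such an interval, and $r_0=1$ permits any $r_1$.

Let $D=\lceil r_1\rceil$, $e_{2j-1}(u)=\sqrt2\cos2\pi ju$ and $e_{2j}(u)=\sqrt2\sin2\pi ju$. Apply the Gram–Schmidt process to $1,u,\dots,u^D,e_1,e_2,\dots$ and drop the constant to obtain $\phi_1,\phi_2,\dots$. Including polynomials avoids periodicity assumptions (Eubank and Speckman, 1990).

### 3.2 Tuning parameters and computation

By (3.1), $(1-r_0)/(1+r_0)<1/(4r_1+1)$. Let $\alpha$ be the midpoint of these two numbers and put
$$b=\lceil n^\alpha\rceil,\qquad q=b\lceil n^{1/(1+r_0)}/b\rceil.$$
The matrices $\Omega=\Omega_{r,N}$ are diagonal, with Ermakov's weights
$$\omega_j=\big[1-\{(j-D)_+/N\}^{2r}\big]_+.$$
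Here $r$ ranges over the numbers $r_0+i/\ell\le r_1+1$, and $N$ over the numbers $b^2(1+1/\ell)^{i'}\le q-D$, for integers $i,i'\ge0$. There are $O(\ell^2\log n)$ such matrices.

For fixed $p$ there is only one set $B$. In general the number of fits is proportional to $|\mathcal B|\le p^{2\bar s}$, so for large $p$ the procedure costs much more than penalized estimators.

## 4 Asymptotic Properties

For a centered function $g$ write $\theta_j=\int g\phi_j$. Put $\bar j=2\lceil j/2\rceil$, fix $C_0\ge1$, and define two classes of centered functions:
$$\Theta(r,L)=\Big\{P+\sum_j\vartheta_je_j:\ P\text{ a polynomial of degree}\le D,\ \sum_j(\pi\bar j)^{2r}\vartheta_j^2\le L^2\Big\},$$
$$\mathcal A(r)=\Big\{g:\sum_{j>N}\theta_j^2\le C_0(N+1)^{-2r}\text{ for all }N\ge0\Big\}.$$
A polynomial can be subtracted to match derivatives at the endpoints. Hence for integer $r\le D$, $\Theta(r,L)$ contains the centered Sobolev ball $\{\int(g^{(r)})^2\le L^2\}$. By Jackson's inequality, $\mathcal A(r)$ contains any given centered Hölder ball of order $r\le D$ when $C_0$ is large.

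The law of $(\mathbf X,Y)$ may depend on $n$. We assume the following.

**(A1)** Each pair $(X^k,X^l)$, $k\ne l$, has a density bounded by $C_0$. For $B\in\mathcal B$, constants $g_0$ and centered functions $g_k$,
$$E\Big\{g_0+\sum_{k\in B}g_k(X^k)\Big\}^2\ge C_0^{-1}\Big(g_0^2+\sum_{k\in B}\|g_k\|^2\Big).$$

**(A2)** $f(\cdot|\mathbf x)$ is bounded by $C_0$ and is $C_0$-Lipschitz. Also $f_\tau\ge1/C_0$ for $\tau\in\mathcal T$.

**(A3)** $|\mu_\tau|\le C_0$ and $m_{k,\tau}\in\mathcal A(r_0)$ for all $k$ and $\tau\in\mathcal T$.

**(A4)** The functions $\sigma_{k,\tau}^2$, over all $n,k,\tau$, form a relatively compact subset of $L_1[0,1]$. If $\mathcal D_j$ denotes the functions of the first $j$ binary digits of at most $j$ covariates, then
$$\lim_{j\to\infty}\limsup_{n\to\infty}\ \sup_{\tau\in\mathcal T}\ \inf_{g\in\mathcal D_j}E(f_\tau-g)^2=0.$$

**(A5)** $\Lambda\le n^{c_0}$ for large $n$, where $c_0>0$ is a sufficiently small constant depending only on $r_0,r_1$.

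For fixed $p$ and a fixed law, (A4) and (A5) hold automatically. In the setting of Noh and Lee (2012) with Hölder components, the only condition we add is the upper bound in (A1).

We write $\tilde O(x)$ for a quantity bounded in norm by $C\Lambda^{\kappa_1}x$, and $\tilde o(x)$ for one bounded by $C\Lambda^{\kappa_1}n^{-\kappa_2}x$. The exponents $\kappa_1,\kappa_2>0$ depend only on $r_0,r_1$. Finitely many pairs occur, and $c_0$ is chosen below all the ratios $\kappa_2/\kappa_1$.

An event is *negligible* if its probability is at most $\exp\{-(1-o(1))\Lambda^2\}$. Its complement holds *with overwhelming probability* (w.o.p.). A union of $\exp\{o(\Lambda^2)\}$ negligible events is negligible. This covers all unions below over $B$, $A$, $k$, $\Omega$ and $\mathcal T_n$.

The first theorem describes the initial estimator. Let $\beta^*$ stack $\mu$ and the first $q$ coefficients of each $m_k$, $k\in B$. Put $\epsilon_n=q/n$ and $\Delta_B=\max_{l\notin B}\|m_l\|$, with $\Delta_B=0$ if $|B|=p$. Call $B$ *admissible* if $\Delta_B\le n^{-1/3}$.

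**Theorem 4.1** *Assume (A1)–(A3) and (A5), and let $B$ be admissible. There is a random vector $W=(W_0,(W_k)_{k\in B})$, depending only on $I_4$, such that $u^\top W=\tilde O(\|u\|n^{-1/2})$ w.o.p. for each fixed $u$. Moreover, w.o.p. and for all $k\in B$,*
$$\tilde\beta-\beta^*-W=\tilde O(\epsilon_n+\Delta_B),\qquad\|\Phi^\top W_k\|_\infty=\tilde O(\epsilon_n^{1/2}),$$
$$\|\tilde m_k-m_k\|_\infty+\|\tilde Q_B-Q\|_\infty=\tilde o(1).$$

For the main theorem let $\bar\ell=(\sqrt\ell+\sqrt{\log s})^2$ and define
$$\rho_{k,\tau}^2(r,L)=\{(4r+1)L^2\}^{\frac1{4r+1}}\left\{\frac{2(4r+1)\,\bar\ell\int\sigma_{k,\tau}^4}{\pi(2r+1)\,n^2}\right\}^{\frac{2r}{4r+1}},$$
$$R_{k,\tau}(r,L)=\{(2r+1)L^2\}^{\frac1{2r+1}}\left\{\frac{r\int\sigma_{k,\tau}^2}{\pi(r+1)\,n}\right\}^{\frac{2r}{2r+1}}.$$

**Theorem 4.2** *Assume (3.1) and (A1)–(A5), and fix $\varepsilon>0$. Let $r_k\in[r_0,r_1]$ and $L_k\in[1/C_0,C_0]$ be any nonrandom numbers, not depending on $\tau$ and unknown to the procedure. With probability tending to one, the following hold for all $\tau\in\mathcal T$ and all $k$.*

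*(i) $\hat S_\tau\subset S_\tau$. If $m_{k,\tau}\in\Theta(r_k,L_k)$ and $\|m_{k,\tau}\|^2\ge(1+\varepsilon)\rho_{k,\tau}^2(r_k,L_k)$, then $k\in\hat S_\tau$.*

*(ii) Suppose that $p\le2\bar s$, or that $\hat S_\tau=S_\tau$, or that all components at level $\tau$ lie in $\mathcal A(r_k)$. If $m_{k,\tau}\in\Theta(r_k,L_k)$, then*
$$\|\hat m_{k,\tau}-m_{k,\tau}\|^2\le(1+\varepsilon)R_{k,\tau}(r_k,L_k).$$
*If $m_{k,\tau}\in\mathcal A(r_k)$, then*
$$\|\hat m_{k,\tau}-m_{k,\tau}\|\le Cn^{-r_k/(2r_k+1)},\qquad\|\hat m_{k,\tau}-m_{k,\tau}\|_\infty\le Cn^{-(2r_k-1)/(4r_k+2)}.$$

The last display gives the two rates of Noh and Lee (2012), now adaptively and uniformly in $\tau$. For fixed $p$, part (i) lowers the required signal from more than $n^{-r/(2r+1)}$ to order $(\sqrt{\log\log n}/n)^{2r/(4r+1)}$. The boundary for component $k$ does not depend on how smooth the other components are within (A3).

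We turn to optimality. Fix one level $\tau$, and let $P_0$ satisfy (A1)–(A5) with $\mathcal T=\{\tau\}$ and $Q_\tau\equiv0$. Let $\mathcal M_k(r,L,x)$ consist of the laws such that

- $\mathbf X$ has the same distribution as under $P_0$;
- the conditional density differs from that of $P_0$ by a function whose supremum and Lipschitz constant in $y$ are at most $1/\log n$;
- $Q_\tau(\mathbf x)=m_k(x^k)$ for a trigonometric polynomial $m_k\in\Theta(r,L)$ with $x\le\|m_k\|^2\le1$.

Theorem 4.2 applies to every sequence of such laws, with a larger $C_0$. Their functions $\sigma_k^2$ agree with those of $P_0$ up to a factor $1+o(1)$.

**Theorem 4.3** *Fix $L>0$ and $\varepsilon\in(0,1)$, and compute $\rho_k,R_k$ under $P_0$, so that $\bar\ell=\ell$.*

*(i) No selector satisfies $P(\hat S=S)\to1$ uniformly over $P_0$ and the classes $\mathcal M_k(r,L,(1-\varepsilon)\rho_k^2(r,L))$, $k\le p$, $r\in[r_0,r_1]$. If $\log p/\log\log n\to\infty$, this remains true for a single known $r$.*

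*(ii) For given $k$ and $r\in[r_0,r_1]$, no estimator satisfies $P\{\|\hat m_k-m_k\|^2\le(1-\varepsilon)R_k(r,L)\}\to1$ uniformly over $\mathcal M_k(r,L,2\rho_k^2(r,L))$.*

Thus the estimation constant is exact. The selection constant is exact when $\log s=o(\ell)$, in particular for bounded $s$. For larger $s$ our two bounds differ by the factor $\bar\ell/\ell\le4$ inside the braces.

Theorem 4.3 imposes (1.1) at one level only. If $Y$ is independent of $\mathbf X$ under $P_0$, the laws used in its proof satisfy our assumptions on any larger $\mathcal T$ on which $P_0$ satisfies (A2). So imposing (1.1) at all levels does not improve the constants in general.

## 5 An Example

Let the covariates be independent and uniform, and let
$$Y=g_1(X^1)+g_2(X^2)+g_3(X^3)+h(X^4)U.$$
Here $U$ is standard normal and independent of $\mathbf X$. The functions $g_k$ and $h>0$ are nonconstant and twice continuously differentiable. This is a variant of the model simulated by Noh and Lee (2012).

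With $\varphi$ the normal density and $u_\tau$ its $\tau$th quantile, $m_{4,\tau}=u_\tau(h-\int h)$ and
$$\sigma_{4,\tau}^2=\frac{\tau(1-\tau)h^2}{\varphi^2(u_\tau)},\qquad\sigma_{k,\tau}^2=\frac{\tau(1-\tau)}{\varphi^2(u_\tau)\int h^{-2}}\quad(k\ne4).$$
Unweighted scores would have $(\int h^{-1})^2$ in place of $\int h^{-2}$, and hence a strictly larger variance.

Take $\mathcal T=[0.1,0.9]$, $r_0=1$, $r_1=2$, and any $p$ and $\bar s\ge4$ allowed by (A5). With probability tending to one, $\hat S_{1/2}=\{1,2,3\}$, while $\hat S_\tau=\{1,2,3,4\}$ at every level with $|\tau-1/2|\ge C\ell^{2/9}n^{-4/9}$. The estimation rate in this model is $n^{-2/5}$.

## 6 Conclusion

Under (A1)–(A5), components of a conditional quantile can be selected well below the rate at which they can be estimated, at all levels at once. One adaptive procedure attains the optimal constants for both tasks in the regimes described in Section 4. We have not determined the exact selection constant when $\log s$ is comparable to $\ell$, the largest permissible $c_0$, or whether (3.1) is necessary.

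## Appendix

Constants $c,C$ and all order terms are uniform in $k,B,\tau,\Omega,r,L$, and $n$ is large. We use three standard inequalities.

**(F)** (Freedman, 1975.) If $d_i\le K$ are supermartingale differences, then
$$P\Big\{\sum d_i\ge\sqrt{2vt}+Kt,\ \sum E(d_i^2|\mathcal F_{i-1})\le v\Big\}\le e^{-t}.$$

**(B)** (Bousquet, 2002.) Let $Z$ be the norm of a sum of $m$ i.i.d. centered vectors, each bounded by $K$ and with covariance at most $vI$. Then
$$P\{Z\ge EZ+\sqrt{2t(mv+2K\,EZ)}+Kt/3\}\le e^{-t}.$$

**(T)** (Tropp, 2012.) If $M_i$ are independent centered symmetric $q\times q$ matrices with $\|M_i\|\le K$ and $\|\sum EM_i^2\|\le v$, then
$$P\Big(\Big\|\sum M_i\Big\|\ge\sqrt{2vt}+Kt\Big)\le2qe^{-t}.$$

Statements made w.o.p. use $t=\Lambda^2$. The choices in Section 3.2 give
$$\max(q^{-r_0},n^{-1/2})\le\epsilon_n,\qquad\epsilon_n^2=\tilde o(b/n),\qquad q=\tilde o(n^{2/3}).\tag{6.1}$$
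By (A1), the marginal densities lie in $[1/C_0,C_0]$. By (A2), $f(y|\mathbf x)\ge1/(2C_0)$ within distance $1/(2C_0^2)$ of $Q_\tau(\mathbf x)$. For nearby levels this gives, using (A1) for the second bound,
$$|Q_\tau-Q_{\tau'}|+|f_\tau-f_{\tau'}|\le C|\tau-\tau'|\ \text{ a.s.},\qquad\|m_{k,\tau}-m_{k,\tau'}\|\le C|\tau-\tau'|.\tag{6.2}$$
We write $F(y|\mathbf x)$ for the conditional distribution function.

**Lemma 6.1** *(a) The $\phi_j$ are uniformly bounded, and $\int h\phi_j^2\to\int h$ uniformly over compact sets of $h\in L_1$. Every $g=\Phi^\top u$ satisfies $\|g'\|\le Cq\|g\|$.*

*(b) Let $r\in[r_0,r_1]$. If $g\in\Theta(r,L)$, then $\sum_j\{\pi(j-D)_+\}^{2r}\theta_j^2\le L^2$. If $g\in\mathcal A(r)$, then for $N\ge1$*
$$\sum_{j>N}|\theta_j|\le CN^{1/2-r},\qquad\|g\|_\infty\le C(N^{1/2}\|g\|+N^{1/2-r}).\tag{6.3}$$

*Proof.* (a) Let $\mathcal R_N$ be the space of Fourier tails, beyond frequency $N$, of polynomials of degree at most $D$. The span of $\phi_1,\dots,\phi_{D+2N}$ is the orthogonal sum of $\mathcal R_N$ and the span of $e_1,\dots,e_{2N}$.

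An element $g\in\mathcal R_N$ has Fourier coefficients $\hat g(\nu)=\sum_{j=1}^Dc_j(N/\nu)^j$ for $|\nu|>N$. Convergence of Riemann sums gives $\|g\|^2\asymp N\sum|c_j|^2$. So if $\|g\|=1$, all $c_j$ and all $\hat g(\nu)$ are $O(N^{-1/2})$.

The Fourier coefficients of $g'$ are $2\pi i\nu\hat g(\nu)+g(1)-g(0)$. They tend to zero, so $g(1)-g(0)=-2\pi iNc_1$, and they are bounded by $CN^{1/2}\min(1,N/|\nu|)$. Thus $\|g'\|\le CN$, which gives the derivative bound. It also gives $\|g\|_\infty^2\le1+2\|g'\|\le CN$.

The projections of $e_{2N+1}$ and $e_{2N+2}$ on $\mathcal R_N$ therefore have norm $O(N^{-1/2})$ and supremum $O(1)$. Hence the $\phi_j$ are bounded and $\|\phi_{D+j}-e_j\|\to0$. The Riemann–Lebesgue lemma completes (a).

(b) For $g\in\Theta(r,L)$ we have $\sum_{j>N+D}\theta_j^2\le\sum_{j>N}\vartheta_j^2$ for every $N\ge0$. Summation by parts gives the first claim. The Cauchy–Schwarz inequality on dyadic ranges gives (6.3). □

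For a function $z(\mathbf x,y)$ put $|z|_*^2=\operatorname{ess\,sup}E(z^2|\mathbf X)$. Let $\zeta_i$, $i\in I_5$, be the vectors $\Phi(X_i^k)z(\mathbf X_i,Y_i)$ minus their mean. Define
$$V(z)=\frac1{n_1(n_1-1)}\sum_{i\ne i'}\zeta_i^\top\Omega\zeta_{i'}.$$

**Lemma 6.2** *Let $\Omega$ be diagonal with entries in $[0,1]$, of which $O(N)$ are nonzero, where $b\le N\le q$. Let $1\le t\le\Lambda^2$. Each bound below holds outside a negligible event and an event of probability at most $4e^{-t}$.*

*(a) If $\|z\|_\infty\le C\Lambda^2$ and $|z|_*\le C$, then*
$$|V(z)|\le\frac{2\sqrt t}{n_1}\|\Omega^{1/2}\operatorname{Cov}(\zeta_1)\Omega^{1/2}\|_F+\tilde o(\sqrt N/n).$$

*(b) If $z,z'$ are bounded by $C$ and $|z-z'|_*\le C\delta$ with $\Lambda^{-2}\le\delta\le1$, then $|V(z)-V(z')|\le C\delta\sqrt{tN}/n$.*

*Proof.* (a) Absorb $\Omega^{1/2}$ into $\zeta_i$. Then $\zeta_i=\tilde O(\sqrt N)$, and its covariance $\Gamma$ satisfies $\|\Gamma\|\le C$ and $\|\Gamma\|_F\le C\sqrt N$. With partial sums $Z_i$, the sum in $V$ is the martingale with differences $d_i=2\zeta_i^\top Z_{i-1}$.

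Applying (F) conditionally on $\zeta_i$ shows that w.o.p. $\max|d_i|\le K$ for a nonrandom $K=\tilde O(\sqrt{nN})$. By (B), w.o.p. for all $i$,
$$\|\Gamma^{1/2}Z_i\|\le\sqrt i\,\|\Gamma\|_F+\tilde O(\sqrt n+n^{1/4}\sqrt N)=\sqrt i\,\|\Gamma\|_F+\tilde o(\sqrt{nN}).$$
The predictable variation $4\sum\|\Gamma^{1/2}Z_{i-1}\|^2$ is then at most $2n_1^2\|\Gamma\|_F^2+\tilde o(n^2N)$. Apply (F) to $\min(d_i,K)$ and to $\min(-d_i,K)$.

(b) Put $z_\pm=z+z'\pm(z-z')/\delta$. Since $V$ is a quadratic form, $V(z)-V(z')=\frac\delta4\{V(z_+)-V(z_-)\}$. Apply (a) to $z_\pm$. □

### Proof of Theorem 4.1

We compare (2.1) with its linearization, a familiar device in stochastic approximation (Polyak and Juditsky, 1992). Let
$$\Psi(\beta)=E\{\Pi\,\psi(Y-\Pi^\top\beta)\},\qquad H=E(f_\tau\Pi\Pi^\top).$$
By (A1) and (A2), $cI\preceq H\preceq C\bar sI$. Define $W^{(0)}=0$ and
$$W^{(t)}=(I-\eta H)W^{(t-1)}+\eta\big\{\Pi(\mathbf X_t)\psi(Y_t-\Pi(\mathbf X_t)^\top\beta^{(t-1)})-\Psi(\beta^{(t-1)})\big\}.$$
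The terms in braces are martingale differences. Their norms are at most $C\sqrt{\bar sq}$ and their conditional covariances at most $C\bar sI$. Since $\|I-\eta H\|\le1$, (F) gives $u^\top W^{(t)}=\tilde O(\|u\|n^{-1/2})$ w.o.p.

Apply this to the coordinate vectors and to $\Phi(x)$ on a grid of mesh $q^{-2}$. Lemma 6.1(a) then gives $\|\Phi^\top W_k^{(t)}\|_\infty=\tilde O(\epsilon_n^{1/2})$ for all $t$ and $k$, w.o.p. We work on this event.

By (A3), (6.1) and (6.3), the function $\Pi^\top\beta^*-Q$ is $\tilde O(\epsilon_n+\Delta_B)$ in $L_2(P)$ and $\tilde o(1)$ uniformly. Also $\|Q\|_\infty\le C\bar s$. Hence $\bar\beta^{(t)}=\beta^*+W^{(t)}$ lies in $\mathcal K$, and $\Pi^\top\bar\beta^{(t)}$ is uniformly close to $Q$.

Assumption (A2) gives, for real $x,x'$,
$$|F(Q+x+x'\mid\mathbf X)-\tau-f_\tau x|\le C_0(x^2+|x'|).\tag{6.4}$$
It follows that $\Psi(\bar\beta^{(t)})+HW^{(t)}=\tilde O(\epsilon_n+\Delta_B)$.

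Put $U_t=\beta^{(t)}-\bar\beta^{(t)}$. Then $\Psi(\beta^{(t)})-\Psi(\bar\beta^{(t)})=-H_tU_t$, where $H_t=E(\bar f\,\Pi\Pi^\top)$ and $\bar f$ is the average of $f(\cdot|\mathbf X)$ between the two fits. This interval has length at most $2\Lambda$ and one endpoint close to $Q$. Therefore $c/\Lambda\le\bar f\le C_0$. Since Proj is a contraction that fixes $\bar\beta^{(t+1)}$,
$$\|U_{t+1}\|\le\|(I-\eta H_t)U_t\|+\eta\|\Psi(\bar\beta^{(t)})+HW^{(t)}\|\le(1-c\eta/\Lambda)\|U_t\|+\eta\,\tilde O(\epsilon_n+\Delta_B).$$
As $n_0\eta/\Lambda\ge\log^2n$, we get $U_{n_0}=\tilde O(\epsilon_n+\Delta_B)$. Take $W=W^{(n_0)}$. The remaining uniform bounds follow from $\sqrt q(\epsilon_n+\Delta_B)=\tilde o(1)$. □

### Proof of Theorem 4.2

In Steps 1–3 the level belongs to $\mathcal T_n$.

**Step 1: the weights.** A fit $g$ with $\|g-Q\|_\infty\le2\Lambda$ has excess check risk $E\int_0^{g-Q}\{F(Q+x|\mathbf X)-\tau\}dx$. This lies between $c\Lambda^{-1}E(g-Q)^2$ and $CE(g-Q)^2$. By (F), the excess risks of all the $\check Q_B$ are estimated on $I_2$ within $\tilde O(n^{-1/2})$. One of them is $\tilde o(1)$ by Theorem 4.1. So the chosen fit has $L_2(P)$ error $\tilde o(1)$, w.o.p.

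By (A2),
$$|E(K_B|\mathbf X,I_1)-f_\tau|\le C_0(n^{-1/8}+|\check Q_B-Q|).\tag{6.5}$$
Let $w_A$ equal $\{E(f_\tau I_{\mathcal C})+\log^{-2}n\}/\{P(\mathcal C)+\log^{-2}n\}$ on the cell $\mathcal C$. By (6.5) and (F), w.o.p. $\hat w_A=w_A+\tilde o(1)$ uniformly, and its criterion equals $E(w_A-f_\tau)^2-Ef_\tau^2+\tilde o(1)$.

The values of $w_A$ lie in $[1/C_0,C_0]$. Its mean squared distance from the cellwise mean of $f_\tau$ is $O(1/\log n)$. Hence (A4) and (6.2) give, w.o.p. at all levels,
$$c\le w\le C,\qquad E(w-f_\tau)^2=o(1).$$

Put $J_k=[wf_\tau]_k$, and let $\bar J_k$ be its average on each of the $M$ intervals. Define
$$a_k=w/\bar J_k,\qquad v_k=\tau(1-\tau)[a_k^2]_k,\qquad\Sigma_k=\int v_k\Phi\Phi^\top.$$
These quantities do not depend on $B$, and $a_k,v_k$ lie between positive constants. For admissible $B$, (6.5), Theorem 4.1 and (F) give $\|\hat a_k-a_k\|_\infty=\tilde o(1)$ w.o.p., because $Mn^{1/8}/n_0=\tilde o(1)$. Then (T) gives $\hat\Sigma_k-\Sigma_k=\tilde o(1)$.

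Define $\varsigma_k$ and $v_G$ like $\hat\varsigma_k$ and $\hat v_G$, with $\Sigma_k$ in place of $\hat\Sigma_k$. Both estimates have relative error $\tilde o(1)$, and $\varsigma_k\asymp\sqrt N/n$.

Averaging over the intervals converges to the identity uniformly on compact subsets of $L_1$. So (A4) gives $\int|v_k-\sigma_k^2|=o(1)$. The inequality $2\omega_j\omega_l\le\omega_j^2+\omega_l^2$ and Bessel's inequality give
$$\|\Omega^{1/2}\Sigma_k\Omega^{1/2}\|_F^2\le\sum_j\omega_j^2\int v_k^2\phi_j^2.\tag{6.6}$$
Put $c_r=\int_0^1(1-x^{2r})^2dx=8r^2/\{(2r+1)(4r+1)\}$. Lemma 6.1(a) now yields
$$\varsigma_k(\Omega_{r,N})\le\frac{2+o(1)}n\Big(c_rN\int\sigma_k^4\Big)^{1/2},\qquad v_G=\{1+o(1)\}\frac bn\int\sigma_k^2.\tag{6.7}$$

Finally, $J_k/\bar J_k-1$ is bounded and has mean zero on each interval. By Lemma 6.1(a), replacing $\Phi^\top u$ by its interval means changes it by at most $C\|u\|q/M$ in $L_2$. Therefore, for admissible $B$,
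$$\Xi:=E\{\hat a_kf_\tau\Phi(X^k)\Phi(X^k)^\top\}-I=\tilde o(1).\tag{6.8}$$
From now on we condition on $I_1,I_2,I_3$, which are independent of $W$.

**Step 2: the means of the scores.** Let $B$ be admissible and $k\in B$. Let $\theta$ be the vector of the first $q$ coefficients of $m_k$. Let $\nu^{\rm est}$ and $\nu^{\rm sel}$ be the means of $\Phi(X^k)z^{\rm est}$ and $\Phi(X^k)z^{\rm sel}$ given $I_4$.

For $l\ne k$, the entries of $E\{\hat a_kf_\tau\Phi(X^k)\Phi(X^l)^\top\}$ are orthonormal-basis coefficients of a bounded function on $[0,1]^2$, by (A1). This matrix thus has bounded Frobenius norm. Applying Theorem 4.1 to each row shows that its product with $W_l$ is $\tilde O(n^{-1/2})$ w.o.p. The intercept also contributes $\tilde O(n^{-1/2})$.

For any function $g$ we have $\|E\Phi(X^k)g(\mathbf X)\|\le C(Eg^2)^{1/2}$. Use (6.4) with $x=\Pi^\top W$ for $z^{\rm est}$, and with $x=\Pi^\top W-\Phi(X^k)^\top W_k-m_k$ for $z^{\rm sel}$. In both cases $x'$ is $\tilde O(\epsilon_n+\Delta_B)$ in $L_2(P)$. We obtain, w.o.p.,
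$$\tilde\beta_k+\nu^{\rm est}=\theta-\Xi W_k+\tilde O(\epsilon_n+\Delta_B),\tag{6.9}$$
$$\nu^{\rm sel}=(I+\Xi)\theta+O(\|m_k\|_\infty\|m_k\|)+\tilde O(\epsilon_n+\Delta_B).\tag{6.10}$$

Define the ideal score $z_\tau^*=a_k(\mathbf X)\psi\{Y-Q_\tau(\mathbf X)\}$. The vector $\Phi(X^k)z_\tau^*$ has mean zero and covariance $\Sigma_k$. Theorem 4.1 gives $|z^{\rm est}-z^*|_*=\tilde o(1)$.

Suppose in addition that $\|m_k\|\le3n^{-1/8}$ and $\Delta_B\le C/n$. Then $\|m_k\|_\infty=\tilde o(1)$ by (6.3), so $|z^{\rm sel}-z^*|_*=\tilde o(1)$. With $\nu=\nu^{\rm sel}$,
$$T_k(\Omega)=\nu^\top\Omega\nu+2\nu^\top\Omega\{\mathbb P_5(\Phi z^{\rm sel})-\nu\}+V(z^{\rm sel}).$$
The middle term is $\tilde O(\|\nu\|n^{-1/2})$ by (F). Lemma 6.2(b), with $\delta=\Lambda^{-2}$ and $t=\Lambda^2$, replaces the last term by $V(z^*)+o(\sqrt N/n)$. Since $N\ge b^2$, (6.1) gives $\epsilon_n^2=\tilde o(\sqrt N/n)$. Together with (6.8) and (6.10), this shows that w.o.p.
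$$T_k(\Omega)=\theta^\top\Omega\theta+V(z_\tau^*)+o(\|m_k\|^2+\sqrt N/n).\tag{6.11}$$
The leading random term does not depend on $B$.

**Step 3: uniformity in the level.** Fix $k$, $\Omega$ and $1\le t\le2\ell$. Levels with the same $\tau^\circ$ share $w$. For two such levels, (6.2) gives
$$|z_\tau^*-z_{\tau'}^*|_*\le C|\tau-\tau'|^{1/2},\qquad\|\Sigma_{k,\tau}-\Sigma_{k,\tau'}\|\le C|\tau-\tau'|.$$
Starting from $\{\tau^\circ\}$, take nets of these levels with mesh $4^{-j}\ell^{-2}$ and $O(4^j)$ points. Stop at the first $j$ with $2^{-j}/\ell\le2\Lambda^{-2}$.

Apply Lemma 6.2(b) to the links at stage $j$, with $\delta=2^{-j}/\ell$ and $t+2j$ in place of $t$. For the links from the last net to $\mathcal T_n$, use $\delta=\Lambda^{-2}$ and $\Lambda^2$ in place of $t$. Along any chain the increments sum to $O(\sqrt t/\ell+1/\Lambda)\sqrt N/n$.

Apply Lemma 6.2(a) at $\tau^\circ$ and sum over the $O(\ell^2)$ coarse points. Outside a negligible event and an event of probability $C\ell^2e^{-t}$,
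$$|V(z_\tau^*)|\le\{\sqrt t+o(1)\}\,\varsigma_{k,\tau}(\Omega)\quad\text{for all }\tau\in\mathcal T_n.\tag{6.12}$$
With $\sqrt t=\sqrt\ell+1/2$, this holds for all $k$ and $\Omega$ with probability tending to one, since $p\,\ell^4(\log n)e^{-\ell-\sqrt\ell}\to0$.

**Step 4: selection.** Let $\tau\in\mathcal T$ and $B\supset S_\tau$. By (6.2), passing to the nearest net point changes each component by $O(1/n)$. Hence $\Delta_B\le C/n$ at that point. If $\|m_{k,\tau}\|\le2n^{-1/8}$, then (6.11) holds with the coefficients of $m_{k,\tau}$ itself.

We have $\|\tilde m_k-m_k\|=\tilde O(n^{-1/6})$. So the first flagging rule never flags a zero component, and it flags every component of norm above $2n^{-1/8}$. By (6.11) and (6.12), the second rule flags no zero component either. Thus $S_\tau$ is closed, and $\hat S_\tau\subset S_\tau$.

Suppose $k\in S_\tau\setminus\hat S_\tau$. Some closed set $A$ omits $k$, so a set $B\supset A\cup S_\tau$ does not flag $k$. By (6.11), for every $\Omega$,
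$$\theta^\top\Omega\theta\le(\sqrt\ell+2)\varsigma_k(\Omega)+|V(z^*)|+o(\|m_k\|^2).\tag{6.13}$$
If $m_k$ lies in $\mathcal A(r)$ or $\Theta(r,L)$, the left side is at least $\frac12\|m_k\|^2-CN^{-2r}$, because $\omega_j\ge1/2$ for $j\le N/2$. Taking $N\asymp n^{2/(4r+1)}$ gives
$$\|m_k\|=\tilde O(n^{-2r/(4r+1)})\qquad(k\notin\hat S_\tau).\tag{6.14}$$

For the sharp bound take $(r,L)=(r_k,L_k)$. The definition of $\rho_k$ is equivalent to the existence of $N$ with
$$L^2(\pi N)^{-2r}=\frac{\rho_k^2}{4r+1},\qquad\frac2n\Big(c_rN\bar\ell\int\sigma_k^4\Big)^{1/2}=\frac{4r\rho_k^2}{4r+1}.\tag{6.15}$$
This $N\asymp(n^2/\bar\ell)^{1/(4r+1)}$ lies in $[b^2,q/2]$. Round $r$ and $N$ up to the grid to choose $\Omega$. Lemma 6.1(b) gives $\theta^\top\Omega\theta\ge\|m_k\|^2-L^2(\pi N)^{-2r}$.

As $\tau$ varies, $N$ changes by a bounded factor, so only $O(\ell)$ matrices are used for each $k$. We may therefore use (6.12) with $t=\log s+\sqrt\ell$ for these matrices and all $k\in\bigcup_\tau S_\tau$. The failure probability is $O(\ell^3e^{-\sqrt\ell})$. Now (6.7), (6.13) and (6.15) give $\|m_k\|^2\le\{1+o(1)\}\rho_k^2$. This proves (i).

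**Step 5: estimation.** Write $r=r_k$ and $L=L_k$. For $k\notin\hat S_\tau$ the claims follow from (6.14) and (6.3), so let $k\in\hat S_\tau$. We work at the nearest net point. This changes $\theta$ by $O(1/n)$ in Euclidean norm and by $O(\sqrt q/n)$ in $\ell_1$ norm, which affects none of the final bounds.

Under any of the three conditions in (ii), the set $B$ used in (2.2) has $\Delta_B=\tilde O(n^{-2r/(4r+1)})$. For the third condition this is (6.14). So $B$ is admissible, and (6.9) gives
$$y=\theta+\xi+u,\qquad\xi=\mathbb P_5(\Phi z^{\rm est})-\nu^{\rm est}-\Xi W_k,\qquad u=\tilde o(n^{-r/(2r+1)}).$$

By (6.8) and Theorem 4.1, $(\Xi W_k)_G=\tilde o(\sqrt{b/n})$. Expand the squared norm of the rest of $\xi_G$. Its diagonal part is $v_G+\tilde o(b/n)$, by (F) and $|z^{\rm est}-z^*|_*=\tilde o(1)$. Its off-diagonal part is $\tilde O(\sqrt b/n)$ by Lemma 6.2(a). Applying (F) also to the inner product with $\theta_G$, we get, w.o.p. for all admissible $B$ and all $G$,
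$$\|\xi_G\|^2=\{1+\tilde o(1)\}v_G,\qquad\theta_G^\top\xi_G=\tilde o(\|\theta_G\|\sqrt{v_G}).\tag{6.16}$$

Let $\hat\theta^0$ be the result of applying (2.2) to $\theta+\xi$. The map in (2.2) is 2-Lipschitz, so $\|\hat\theta-\hat\theta^0\|\le2\|u\|$. Let $\hat\lambda$ be the shrinkage factor of $\hat\theta^0_G$, and put $\lambda=\|\theta_G\|^2/(\|\theta_G\|^2+v_G)$. By (6.16), $\hat\lambda\le\lambda$ and $1-\hat\lambda\le(1+2/\log n)(1-\lambda)$. Using (6.16) again for the cross term,
$$\|\hat\theta_G^0-\theta_G\|^2\le\{1+o(1)\}\min_{0\le x\le1}\{(1-x)^2\|\theta_G\|^2+x^2v_G\}.\tag{6.17}$$

Suppose $m_k\in\Theta(r,L)$. The definition of $R_k$ is equivalent to the existence of $N$ with
$$R_k=(2r+1)L^2(\pi N)^{-2r}=\frac{rN}{(r+1)n}\int\sigma_k^2.\tag{6.18}$$
Here $b=o(N)$ and $N=o(q)$. In (6.17) take $x=[1-\{(j-D)_+/N\}^r]_+$, where $j$ is the first index of $G$. By Lemma 6.1(b), the bias terms and the coefficients beyond $q$ contribute at most $\{1+o(1)\}R_k/(2r+1)$. By (6.7), the variance terms contribute $\{1+o(1)\}2rR_k/(2r+1)$. This proves the sharp bound.

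Suppose $m_k\in\mathcal A(r)$, and let $N\asymp n^{1/(2r+1)}$ be a multiple of $b$. Take $x=1$ for the blocks up to $N$ and $x=0$ afterwards. This gives the $L_2$ rate. The Cauchy–Schwarz inequality on dyadic ranges gives
$$\sum_j|\hat\theta_j^0-\theta_j|\le C(N/\sqrt n+N^{1/2-r}).$$
By (6.16), both $\hat\theta_G$ and $\hat\theta_G^0$ vanish unless $\|\theta_G\|+\|u_G\|\ge c\sqrt{b/n}/\log n$. Such blocks contain $\tilde O(N)$ coordinates in total. Hence $\sum_j|\hat\theta_j-\hat\theta_j^0|=\tilde O(\sqrt N\|u\|)=o(N/\sqrt n)$. Boundedness of the basis and (6.3) give the uniform rate. □

### Proof of Theorem 4.3

Fix $\delta>0$, small relative to $\varepsilon$. Constants may depend on $\delta$, except those in $O(\delta)$.

**Step 1: a least favorable family.** By smoothing a tent function, choose $H\in C^2[0,1]$ with $H(0)=H(1)=0$, $H=1$ near $\tau$, and
$$\iota:=\int H'^2=\frac{1+O(\delta)}{\tau(1-\tau)}.$$
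Let $t_n=n^{-1/3}$ in part (i) and $t_n=n^{-1/5}$ in part (ii). Let $\chi$ be smooth, with $|\chi|\le2t_n$, $|\chi'|\le1$, and $\chi(t)=t$ for $|t|\le t_n$.

Let $F$ refer to $P_0$. For a function $g$ put $c_g(\mathbf x)=F(\chi(g(x^k))|\mathbf x)-\tau$. Let $P_g$ have the same design as $P_0$ and the conditional distribution function $F-c_gH(F)$. Its likelihood ratio with respect to $P_0$ is $1+c_g(\mathbf X)h$, where $h=-H'(F(Y|\mathbf X))$. Under $P_0$ the variable $h$ is bounded, centered and independent of $\mathbf X$, with variance $\iota$.

The density changes by $O(t_n)$ in supremum and in Lipschitz constant. If $\|g\|_\infty\le t_n$, the $\tau$th conditional quantile under $P_g$ is exactly $g(x^k)$.

We use Gaussian priors
$$g=\sum_j\xi_jg_j,\qquad g_j=\gamma_jve_j,\qquad\xi\sim N(0,I),$$
where the sum runs over $\delta N\le\bar j<N$. In part (i), $N$ is given by (6.15) and
$$\gamma_j^2=\Big(1-\frac\varepsilon2\Big)\frac{(2r+1)\rho_k^2}{2rN\int\sigma_k^4}\{1-(\bar j/N)^{2r}\}.$$
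In part (ii), $N$ is given by (6.18) and $\gamma_j^2=(1-\varepsilon/2)n^{-1}\{(N/\bar j)^r-1\}$.

The function $v$ is a Fejér mean of $\sigma_k^2$ in (i) and of $\sigma_k$ in (ii), with $L_1$ error at most $\delta$. It lies between positive constants, and by (A4) its degree is bounded in terms of $\delta$. These are the priors of Ermakov and Pinsker, multiplied by $v$.

The frequencies of $ve_j$ are within a bounded distance of that of $e_j$, and $e_{2j-1}^2+e_{2j}^2=2$. So $g$ is a centered trigonometric polynomial. Riemann sums show that the quadratic form defining $\Theta(r,L)$ has prior mean at most $\{1-\varepsilon/2+O(\delta)\}L^2$. They also give $E\|g\|^2=\{1-\varepsilon/2+O(\delta)\}\rho_k^2$ in (i), and $E\|g\|^2\asymp R_k$ in (ii).

Both quadratic forms have relative variance $O(1/N)$. The pointwise standard deviation of $g$ is $\tilde o(t_n)$ and its degree is $O(N)$. Hence, with prior probability tending to one, $\|g\|_\infty\le t_n$ and $P_g$ lies in the required class $\mathcal M_k$. Call such $g$ *good*.

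Put $\mathsf I=\iota[f_\tau^2]_k=\{1+O(\delta)\}/\sigma_k^2$ and $\mathcal I=(\int\mathsf Ig_jg_l)_{j,l}$. By (A2), the Fisher information for $\xi$ in one observation is at most $\{1+o(1)\}\mathcal I$, uniformly in $\xi$.

**Step 2: the information in the mixture of part (i).** Let $\bar P$ be the mixture law of the sample, $\mathcal L$ its likelihood ratio, and $\bar\xi_i$ the posterior mean after $i$ observations. Gaussian integration by parts shows that $\bar\xi_i$ is the posterior mean of the score of these observations. Jensen's inequality gives
$$E\,\bar\xi_i\bar\xi_i^\top\preceq\{1+o(1)\}\,i\,\mathcal I.$$

Given the past, observation $i+1$ has likelihood ratio $1+\bar c_ih$, where $\bar c_i$ is the posterior mean of $c_g$. Its contribution to the Kullback–Leibler divergence is $\{1+o(1)\}\frac\iota2E\bar c_i^2$. We have
$$|c_g-f_\tau g|\le Cg^2+C|g|I(|g|>t_n),$$
and the right side has mean square $O(\rho_k^4)=o(1/n)$. So $\bar c_i$ equals $f_\tau\sum_j\bar\xi_{ij}g_j$ up to an error of that mean square. The chain rule gives
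$$\mathrm{KL}(\bar P,P_0^n)\le\frac{1+o(1)}2\sum_{i<n}E\,\bar\xi_i^\top\mathcal I\bar\xi_i+o(1)\le\{1+o(1)\}\frac{n^2}4\operatorname{tr}\mathcal I^2+o(1).$$
As in (6.6), $\operatorname{tr}\mathcal I^2\le\sum_j\gamma_j^4\int\mathsf I^2v^4$. Substituting (6.15) yields
$$\mathrm{KL}(\bar P,P_0^n)\le\{(1-\varepsilon/2)^2+O(\delta)\}\ell\le(1-\varepsilon/2)\ell.\tag{6.19}$$

**Step 3: proof of (i).** If $\log p/\log\log n\to\infty$, or if $p>n$, use $\bar M=1$ value of $r$. Otherwise use $\bar M=\lfloor\log n/(\log\log n)^2\rfloor$ equally spaced values in $[r_0,r_1]$. In each case $\log(p\bar M)\sim\ell$.

For a given $k$, let $\mathcal L_r^\circ\le\mathcal L_r$ be the contribution of good $g$ to the mixture likelihood ratio. Consider two distinct values $r,r'$ with $N<N'$. For good $g,g'$,
$$(1+\iota Ec_gc_{g'})^n\le\exp\Big(n\int\mathsf Igg'+Cnt_n^3\Big)\le C\exp(\xi^\top A\xi'),\qquad A_{jl}=n\int\mathsf Ig_jg_l'.$$
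Bessel's inequality gives
$$\|A\|_F^2\le Cn^2\Big(\sum_j\gamma_j^2\Big)\max_l\gamma_l'^2\le C\ell\sqrt{N/N'}.$$
This tends to zero, because $\ell\le2\log n$ and $N/N'\le C\exp\{-c(\log\log n)^2\}$. Hence $E_0\mathcal L_r^\circ\mathcal L_{r'}^\circ\le C\det(I-A^\top A)^{-1/2}\le C$.

Suppose that a selector is uniformly consistent. Since $P_0(\hat S\ne\emptyset)\to0$, there is $k=k_n$ for which $\mathcal E=\{\hat S=\{k\}\}$ has $P_0(\mathcal E)=o(1/p)$. The average over $r$ of $\mathcal L_r^\circ I(\mathcal L_r\le p\bar M)$ has second moment at most $p+C$ under $P_0$. By the Cauchy–Schwarz inequality,
$$1-o(1)\le\frac1{\bar M}\sum_rE_0(\mathcal L_r^\circ I_{\mathcal E})\le\max_r\bar P_r(\mathcal L_r>p\bar M)+\{(p+C)P_0(\mathcal E)\}^{1/2}.$$
Under $\bar P_r$, the negative part of $\log\mathcal L_r$ has mean at most one. By Markov's inequality and (6.19), the right side is therefore at most $1-\varepsilon/2+o(1)$. This is a contradiction.

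**Step 4: proof of (ii).** We use the van Trees inequality (see Gill and Levit, 1995): under a standard normal prior, if the Fisher information is at most $J$, the error matrix of any estimator is at least $(I+J)^{-1}$. Put
$$\Gamma=\operatorname{diag}(\gamma_j^2),\qquad G_0=\Big(\int v^2e_je_l\Big)_{j,l},\qquad\mathcal I_0=\Big(\int\mathsf Iv^2e_je_l\Big)_{j,l}.$$
The Bayes risk for $g$ is then at least $\{1-o(1)\}\operatorname{tr}(G_0A^{-1})$, where now $A=\Gamma^{-1}+n\mathcal I_0$.

With $A_0=\Gamma^{-1}+nI$ we have $A^{-1}\succeq A_0^{-1}-A_0^{-1}(A-A_0)A_0^{-1}$. Also $\|A_0^{-1}\|\le1/n$, and the trace norm of $\mathcal I_0-I$ is at most $N\int|\mathsf Iv^2-1|=O(\delta)N$. Using (6.18),
$$\operatorname{tr}(G_0A^{-1})\ge\int v^2\sum_j\frac{\gamma_j^2}{1+n\gamma_j^2}-O(\delta)\frac Nn\ge\{1-\varepsilon/2-O(\delta)\}R_k.$$

Suppose that an estimator has the property in (ii). Project it onto the $L_2$ ball of squared radius $2E\|g\|^2$, which contains $g$ with probability tending to one. The resulting loss divided by $R_k$ has a bounded second moment. Its Bayes risk is therefore at most $\{1-\varepsilon+o(1)\}R_k$, a contradiction for small $\delta$. □

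It remains to justify the remark after Theorem 4.3. If $F$ does not depend on $\mathbf x$, then by (A2) each conditional quantile of $P_g$ at a level in $\mathcal T$ is a uniformly Lipschitz function of $g(x^k)$. So (1.1) holds at all these levels. For good $g$ the periodic $L_2$ modulus of continuity is $O(t^{r_0})$, and Lipschitz maps preserve this bound. Jackson's inequality then gives (A3). The other assumptions persist, with a larger $C_0$, because the density changes by $O(t_n)$.
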